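# Nonasymptotic Efficiency of Reweighted Spatial-Smoothing ESPRIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $K$ frequencies from $L$ snapshots of an $N$-element array when the sources may be coherent. Yang proved that the error of spatial-smoothing ESPRIT is at most $C\max\{\sigma,\sigma^2\}/\sqrt L$ whenever the algorithm is consistent, where $\sigma^2$ is the noise variance and $C$ is exponential in $K$. Under the same consistency condition, we replace this bound by the Cramér–Rao bound (CRB), using smoothing weights computed from the data in $O(K\log N)$ iterations. For every frequency set and every source covariance, the error is at most a polynomial in $N$ times the square root of the CRB. Beyond an explicit threshold, the error vector is close to a Gaussian vector whose covariance is exactly the CRB. A finite-sample lower bound shows that the first result is optimal up to a polynomial factor. We also construct well-separated sources for which unweighted smoothing loses a factor exponential in $K$ at every subarray size. Hence no sharper analysis of the unweighted algorithms can give these guarantees.

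## I. Introduction

A uniform linear array that observes $K<N$ narrowband sources returns the $N\times L$ matrix

$$Y=AS+E. \tag{1}$$

Here $A=[a(f_1),\dots,a(f_K)]$ with $a(f)=(e^{i2\pi jf})_{j=0}^{N-1}$, $S$ holds the source signals, and $E$ is noise. Given $Y$ and $K$, one seeks the set $\mathcal T=\{f_k\}\subset[0,1)$ of distinct frequencies. Accuracy is measured by the matched distance $\mathrm{md}(\widehat{\mathcal T},\mathcal T)$, the largest wrap-around error under the best pairing.

ESPRIT [2] reads the frequencies from the dominant eigenvectors of the sample covariance matrix. If the source covariance $\Sigma$ is singular, one first averages over $P=N-M+1$ subarrays of length $M$. This is spatial smoothing (SS), which has a forward-only (FOSS) form [3] and a forward-backward (FBSS) form [4].

Let $A_M$ consist of the first $M$ rows of $A$, and let $\Sigma'_{\rm SS}$ be the FBSS source covariance. The consistency condition of FBSS-ESPRIT is that $M\ge K+1$ and $\Sigma'_{\rm SS}>0$. Under this condition, for Gaussian data and $L\ge\max\{M,16\operatorname{rank}\Sigma\}$, Yang [1, Theorem 15] proved that

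$$\mathrm{md}(\widehat{\mathcal T},\mathcal T)\le\frac{72\cdot2^{2K+5}K^{3/2}M}{\sigma_K^3(A_M)\lambda_K(\Sigma'_{\rm SS})}\cdot\frac{\max\{\sigma\|A_M\|\|\Sigma\|^{1/2},\sigma^2\}}{\sqrt L} \tag{2}$$

with probability at least $1-3Pe^{-M/2}-2e^{-L/32}$. Parallel bounds hold for ESPRIT and FOSS-ESPRIT.

The bound (2) assumes nothing about separation or coherence structure. We keep this generality and determine the best coefficient. It is attained by FBSS-ESPRIT with data-dependent smoothing weights, which we call reweighted SS-ESPRIT (RSS-ESPRIT).

**Theorem 1 (Informal).** *Suppose that ESPRIT, FOSS-ESPRIT or FBSS-ESPRIT satisfies its consistency condition for some $M$. Then the CRB is finite. Let $s_k^2$ be its $k$th diagonal entry and $s=\sum_ks_k$. For $L\gtrsim N$, RSS-ESPRIT has the following properties with high probability.*

1. *Its error is $O(KN^{3/2}s)$, at every noise level and every separation.*
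2. *If $s$, $s/\Delta$ and $1/L$ are below a fixed inverse polynomial in $N$, where $\Delta$ is the minimum separation, then its error vector equals an $\mathcal N(0,\mathrm{CRB})$ vector up to a small fraction of $s_k$ in each coordinate $k$.*

*All implied constants are absolute. For unweighted SS-ESPRIT, the first property fails by a factor exponential in $K$, even with the best $M$.*

The proof has three parts. First, in a suitable polynomial basis, the ideally weighted smoothed covariance is the Fisher information matrix, and the noise is amplified only by a factor of order $N$. Second, the ideal weight depends on the unknown frequencies, but an order-preserving iteration finds it without an initial estimate. Third, after eigenvalue shrinkage the leading error term is conditionally Gaussian.

### A. Relations to Prior Art

Finite-snapshot bounds for ESPRIT with nonsingular source covariance appear in [1], [5] and [6]. The strongest that we know is due to Huang and Liu [6, Theorem 3.3]. Write $\widehat\Sigma=SS^H/L$. For $\sigma^2\le\sigma_K^2(A)\lambda_K(\widehat\Sigma)$ and sufficiently many snapshots, their bound has order

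$$\frac{K^{3/2}\sigma\sqrt{N/L}}{\sigma_K(A_{N-1})\lambda_K^{1/2}(\widehat\Sigma)}.$$

For one snapshot, optimal orders are known for clustered frequencies [6], [7], and up to logarithms for separated frequencies in strong noise [8]. Eigenvalue bounds for smoothed source covariances are studied in [9]. These results do not identify the optimal coefficient for a general source covariance. Theorem 11 shows that every bound for the unweighted algorithms must be exponentially larger than ours on some instances.

Efficiency in the limit $L\to\infty$, with the instance fixed, is classical. It holds for MODE [10] and weighted subspace fitting [11]; a forward-backward MODE is studied in [12]. Our eigenvalue shrinkage comes from these methods, and our ideal weight is that of MODE and IQML [13]. MODE and IQML build the weight from a preliminary estimate of one polynomial. We build it from the whole inverse of the smoothed matrix. This change gives global convergence and a threshold that depends on the CRB itself. We know of no earlier finite-sample guarantee of this kind.

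Cross-subarray covariances were used for smoothing in [14], and weighted subspace methods with smoothing were analyzed asymptotically in [15]. A different reweighting scheme for Hankel matrices is given in [16]. Our iteration has the alternating-inverse form of operator scaling [17], and we measure its progress in Hilbert's projective metric [18].

### B. Notation

The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ denote the spectral (or Euclidean), Frobenius and nuclear norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. Inequalities between Hermitian matrices refer to the semidefinite order, and $\odot$ is the entrywise product. With $J$ the reversal matrix, the forward-backward average of an $N\times N$ matrix $\Gamma$ is $\Gamma'=\frac12(\Gamma+J\overline\Gamma J)$.

We set $z_k=e^{i2\pi f_k}$, $\zeta_k=\overline{z_k}$ and $Z=\operatorname{diag}(z_k)$. The minimum wrap-around separation is $\Delta$, with $\Delta=1/2$ if $K=1$. The matrix $D$ has columns $d_k=\frac{da}{df}(f_k)$, and $\Pi^\perp$ is the orthogonal projector onto $\ker A^H$.

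A vector $g$ is identified with the polynomial $\sum_{j\ge0}g_jz^j$, whose derivative is $\dot g$. Thus $a(f_k)^Hg=g(\zeta_k)$ and $d_k^Hg=-2\pi i\zeta_k\dot g(\zeta_k)$. From now on, $C$ is an absolute constant that may change between occurrences.

### C. Organization

Section II defines the algorithm. Section III gives the deterministic perturbation bound, and Section IV verifies its hypothesis for sample covariances. Section V states the main theorems and Section VI the lower bounds. Longer proofs are in the Appendix.

## II. SS-ESPRIT and RSS-ESPRIT

### A. Assumptions

We use the assumptions of [1]. All complex Gaussian laws are circular.

- **A1:** $E$ has independent $\mathcal{CN}(0,\sigma^2)$ entries, with $\sigma>0$.
- **A2:** $S$ has independent $\mathcal{CN}(0,\Sigma)$ columns.
- **A3:** $S$ is independent of $E$.

Put $R_s=A\Sigma A^H$, $R=R_s+\sigma^2I$ and $\widehat R=YY^H/L$.

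### B. SS-ESPRIT and the CRB

Given a Hermitian matrix, let $U$ contain $K$ dominant eigenvectors. ESPRIT returns the arguments, divided by $2\pi$, of the eigenvalues of $(I_\uparrow U)^\dagger I_\downarrow U$. Here $I_\uparrow$ deletes the last row and $I_\downarrow$ the first. Ties and undefined arguments are resolved arbitrarily.

FOSS-ESPRIT applies this rule to the average of the $P$ contiguous $M\times M$ principal submatrices of $\widehat R$. FBSS-ESPRIT uses $\widehat R'$ in place of $\widehat R$. We have $R_s'=A\Sigma'A^H$, and its smoothed version is $A_M\Sigma'_{\rm SS}A_M^H$, where

$$\Sigma'=\tfrac12\left(\Sigma+Z^{1-N}\overline\Sigma Z^{N-1}\right),\qquad\Sigma'_{\rm SS}=\frac1P\sum_{p=0}^{P-1}Z^p\Sigma'Z^{-p}. \tag{3}$$

Replacing $\Sigma'$ by $\Sigma$ in the sum gives the FOSS matrix $\Sigma_{\rm SS}$. Since $\Sigma_{\rm SS}\le2\Sigma'_{\rm SS}$, the FBSS consistency condition is the weakest of the three.

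For a Hermitian $K\times K$ matrix $X$, let $\mathcal I(X)=\operatorname{Re}[(D^H\Pi^\perp D)\odot X^T]$. Define

$$\Omega=\Sigma A^HR^{-1}A\Sigma,\qquad\Phi=\mathcal I(\Omega),\qquad\mathrm{CRB}=\frac{\sigma^2}{2L}\Phi^{-1}. \tag{4}$$

This is the stochastic CRB [19]; singular $\Sigma$ is treated in [20]. Our proofs use (4) only as a definition. We write $s_k=\mathrm{CRB}_{kk}^{1/2}$ and $s=\sum_ks_k$.

### C. RSS-ESPRIT

Take $M=K+1$ and $P=N-K$. For $b\in\mathbb C^{K+1}$, let $B(b)$ be the $N\times P$ matrix of polynomial multiplication by $b$. Let $\Gamma_{(p,q)}$ be the contiguous $M\times M$ submatrix of $\Gamma$ with upper-left corner $(p,q)$. Smoothing with a $P\times P$ weight $W>0$ is the map

$$\mathcal S_W(\Gamma)=\sum_{p,q=1}^PW_{qp}\Gamma_{(p,q)},\qquad b^H\mathcal S_W(\Gamma)c=\operatorname{tr}\left(WB(b)^H\Gamma B(c)\right). \tag{5}$$

Ordinary smoothing is the case $W=I/P$. For an $M\times M$ matrix $X$, define the $P\times P$ Toeplitz matrix $\operatorname{Toep}(X)_{pq}=\sum_{j-l=p-q}X_{jl}$. Since $\operatorname{Toep}(bb^H)=B(b)^HB(b)$, this map preserves order and positive definiteness.

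The algorithm has three steps.

1. From the eigenpairs $(\hat\lambda_j,\hat u_j)$ of $\widehat R$, with $0/0=0$, form
$$\widehat\Gamma=\sum_{j=1}^K\frac{(\hat\lambda_j-\hat\lambda_{K+1})^2}{\hat\lambda_j}\hat u_j\hat u_j^H. \tag{6}$$
2. Starting from $T_0=I$, iterate
$$Q_\ell=\mathcal S_{T_\ell^{-1}}(\widehat\Gamma'),\qquad T_{\ell+1}=\operatorname{Toep}(Q_\ell^{-1}), \tag{7}$$
and set $Q=Q_{\ell_*}$ with $\ell_*=\lceil K\log_2N\rceil+1$. If $Q_0$ is singular, set $Q=Q_0$ instead.
3. Apply ESPRIT to $Q$.

By (5), the kernel of $\mathcal S_W(\widehat\Gamma')$ is the same for all $W>0$, so the iteration is well defined. The algorithm needs neither $\sigma$ nor the rank of $\Sigma$. Apart from three eigenvalue problems, it uses $O(N^2L+(N^3+K^2N^2)K\log N)$ operations. We assume exact arithmetic.

## III. Perturbation Bounds

### A. Polynomial Coordinates

**Lemma 2.** *If $\deg g<m$ and $g(w)=0$, then $(1+|w|)\,\|g/(z-w)\|\le m\|g\|$.*

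*Proof.* Multiplication by $z-w$ on $\mathbb C^{m-1}$ has a tridiagonal Toeplitz Gram matrix. Its least eigenvalue is
$$1+|w|^2-2|w|\cos\frac\pi m\ \ge\ (1+|w|)^2\sin^2\frac\pi{2m}\ \ge\ \frac{(1+|w|)^2}{m^2}.\qquad\blacksquare$$

Let $b_0$ be $\prod_k(z-\zeta_k)$ times a unimodular constant chosen so that $J\overline{b_0}=b_0$. For $1\le k\le K$, put

$$b_k=i\pi\frac{z+\zeta_k}{z-\zeta_k}\,b_0,\qquad\text{so that}\qquad\frac{b_k}{b_0}(e^{-i2\pi f})=-\pi\cot\pi(f-f_k). \tag{8}$$

The ratio is real on the unit circle, so $J\overline{b_k}=b_k$. Also $b_k(\zeta_j)\ne0$ exactly when $j=k$. Hence $b_0,\dots,b_K$ is a basis of $\mathbb C^{K+1}$ with a real Gram matrix.

The ideal weight is the inverse of $T_\star=B(b_0)^HB(b_0)$. Let $V_k=B(b_k)T_\star^{-1/2}$. Then $V_0$ is an isometry onto $\ker A^H$. For $x\in\mathbb C^K$, write $b[x]=\sum_{k\ge1}x_kb_k$ and $V[x]=\sum_{k\ge1}x_kV_k$.

**Lemma 3.**

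1. *$\|V[x]\|\le\pi N\|x\|_1$ and $\|b[x]\|\le\pi N\|x\|_1\|b_0\|$.*
2. *$A^HV[x]=-\operatorname{diag}(x)D^HV_0$.*
3. *If $T>0$ is Toeplitz, $\Gamma$ is Hermitian and $0\le j,k\le K$, then*
$$b_j^H\mathcal S_{T^{-1}}(\Gamma')b_k=\operatorname{Re}\operatorname{tr}\left(T^{-1}B(b_j)^H\Gamma B(b_k)\right).$$
4. *If $\Gamma=AXA^H$ is Hermitian and $j,k\ge1$, then $\mathcal I(X)_{jk}=\operatorname{Re}\operatorname{tr}(V_j^H\Gamma V_k)=\operatorname{tr}(V_j^H\Gamma'V_k)$. In particular, $\mathcal I$ preserves order.*

*Proof.* If $g=V_0w$, then $V_kw=(b_k/b_0)g$. Lemma 2, applied to $g$ and to $b_0$, gives part 1. By (8), $(b_k/b_0)g$ vanishes at $\zeta_j$ for $j\ne k$ and equals $-d_k^Hg$ at $\zeta_k$. This is part 2.

We have $J\overline TJ=T$ and $J\overline{B(b_k)}J=B(b_k)$. So replacing $\Gamma$ by $J\overline\Gamma J$ conjugates the trace in part 3, which proves that part. Finally, part 2 gives $\operatorname{tr}(V_j^H\Gamma V_k)=X_{jk}\,d_k^H\Pi^\perp d_j$. Together with part 3 for $T=T_\star$, this gives part 4. ∎

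The next lemma shows that the coordinates $x_k$ approximate frequency errors.

**Lemma 4.** *Let $x\in\mathbb R^K$. Then $\hat b=b_0+b[x]$ has degree $K$, and ESPRIT applied to the subspace $\hat b^\perp$ returns $\hat f_k=-\frac1{2\pi}\arg\hat\zeta_k$, where $\hat\zeta_k$ are the roots of $\hat b$. Moreover:*

1. *$\mathrm{md}(\widehat{\mathcal T},\mathcal T)\le2\pi K\|x\|_1$.*
2. *If $\|x\|_1\le\Delta/8$, the roots are distinct and unimodular, and can be labeled so that $|\hat f_k-f_k-x_k|\le3|x_k|\,\|x\|_1/\Delta$.*

Frequency differences are always represented in $[-\frac12,\frac12)$.

*Proof.* See Appendix A. ∎

### B. A Perturbation Bound for Reweighted Smoothing

**Theorem 5.** *Suppose that $\widehat\Gamma=(AG+\mathcal E)(AG+\mathcal E)^H$, where $\|\mathcal E\|_{\rm F}\le\tau$, $\tau>0$ and $\Phi_0=\mathcal I(GG^H)>0$. Put*
$$\|x\|_{\Phi_0}=(x^H\Phi_0x)^{1/2},\qquad h=\pi N\sum_k(\Phi_0^{-1})_{kk}^{1/2},\qquad\eta=h\tau.$$
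*If $\sqrt K\eta\le1/50$, then the least eigenvalue of $Q$ is simple. It has an eigenvector $b_0+b[x]$ with $x\in\mathbb R^K$ and*

$$\|x\|_{\Phi_0}\le3\tau,\qquad\|x+\Phi_0^{-1}g\|_{\Phi_0}\le52\sqrt K\eta\tau, \tag{9}$$

*where $g_k=\operatorname{Re}\operatorname{tr}(V_k^H\widehat\Gamma V_0)$.*

*Proof.* See Appendix B. ∎

Unlike a Davis–Kahan argument, Theorem 5 needs no eigenvalue gap in the unweighted smoothed matrix. The $K$th signal eigenvalue of that matrix may lie far below the noise.

## IV. Error Bounds for Signal Covariance Estimation

We use a standard estimate, obtained from [21, Theorem 4.6.1 and its proof] by stacking real and imaginary parts. Let $X$ be $p\times q$ with independent $\mathcal{CN}(0,1)$ entries. With probability at least $1-2e^{-t}$,

$$\left\|\tfrac1qXX^H-I\right\|\le C\max\left\{\sqrt{\tfrac{p+t}q},\tfrac{p+t}q\right\},\qquad\text{and hence}\qquad\|X\|\le C\sqrt{p+q+t}. \tag{10}$$

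Put $\Xi=R_sR^{-1}=I-\sigma^2R^{-1}$.

**Lemma 6.** *Suppose that, for some $0<\delta\le1/2$,*

$$(1-\delta)R\le\widehat R\le(1+\delta)R. \tag{11}$$

*Let $G=\Sigma A^HR^{-1}\widehat R^{1/2}$ and $\tau=9\sqrt K\delta\sigma$. Then $\widehat\Gamma=(AG+\mathcal E)(AG+\mathcal E)^H$ with*
$$\|\mathcal E\|_{\rm F}\le\tau,\qquad(1-\delta)\Omega\le GG^H\le(1+\delta)\Omega,\qquad\|(\widehat\Gamma-\Xi\widehat R)V_0\|_*\le\tau^2.$$

*Proof.* See Appendix C. ∎

The lemma places no condition on the rank of $\Sigma$ or on the size of its eigenvalues.

## V. Stability and Efficiency of RSS-ESPRIT

### A. Main Results

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Assume A1–A3 and $\Phi>0$. Let $t>0$, $n=N+t$ and $L\ge C_0n$. There is a random vector $\xi\sim\mathcal N(0,\mathrm{CRB})$ such that, with probability at least $1-2e^{-t}$, RSS-ESPRIT satisfies both statements below.*

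1. *With no further condition,*
$$\mathrm{md}(\widehat{\mathcal T},\mathcal T)\le C_0KN\sqrt n\;s. \tag{12}$$
2. *If*
$$\varepsilon:=C_0\,n\left(K^{3/2}Ns+\frac{Ks}\Delta+\sqrt{\frac KL}\right)\le1, \tag{13}$$
*then the estimates can be labeled so that*
$$|\hat f_k-f_k-\xi_k|\le\varepsilon s_k,\qquad k=1,\dots,K. \tag{14}$$

*Proof.* See Appendix D. ∎

Under (13), a union bound over the Gaussian coordinates gives
$$\mathrm{md}(\widehat{\mathcal T},\mathcal T)\le\left(\sqrt{2(t+\log K)}+\varepsilon\right)\max_k\sqrt{\mathrm{CRB}_{kk}}$$
with probability at least $1-4e^{-t}$. Both $s$ and $\varepsilon$ are proportional to $L^{-1/2}$, so (13) is an explicit lower bound on $L$.

The next theorem covers deterministic sources and small $L$, including $L=1$. It is the counterpart of [1, Theorem 13].

**Theorem 8.** *Assume A1, and let $S$ be fixed with $\mathcal I(\widehat\Sigma)>0$.*

1. *For every $L\ge1$, the conclusions of Theorem 7 hold with $n=N+L+t$, with the deterministic bound $\mathrm{CRB}=\frac{\sigma^2}{2L}\mathcal I(\widehat\Sigma)^{-1}$, and without the term $\sqrt{K/L}$ in (13).*
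2. *For $n=N+t$ and $L\ge C_0n$, the bound (12) holds with probability at least $1-4e^{-t}$, with (4) evaluated at $\Sigma=\widehat\Sigma$.*

*Proof.* See Appendix E. ∎

### B. Comparison with the Unweighted Bound

**Proposition 9.** *The following are equivalent: (i) $\Phi>0$; (ii) $\mathcal I(\Sigma)>0$; (iii) $\Sigma'_{\rm SS}>0$ for some $M$ with $K+1\le M\le N$. For every such $M$ and every $k$,*

$$s_k\le\frac{M\varrho+KM^2N^{3/2}\varrho^2}{4\sqrt L},\qquad\varrho=\frac\sigma{\sigma_K(A_M)\lambda_K^{1/2}(\Sigma'_{\rm SS})}. \tag{15}$$

*Proof.* See Appendix F. ∎

Thus Theorem 7 covers exactly the pairs $(\mathcal T,\Sigma)$ covered by [1, Theorem 15] for at least one algorithm and one $M$.

Inserting (15) into (12) gives a bound of the form (2), simultaneously for all $M$. The factor $4^K$ is replaced by a polynomial in $N$, and $\|\Sigma\|$ disappears. The factor $\sigma_K^{-3}(A_M)$ becomes $\sigma_K^{-1}(A_M)$ in the term linear in $\sigma$, and $\sigma_K^{-2}(A_M)$ in the quadratic term. The failure probability can also be made arbitrarily small for a fixed array.

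The powers of $N$ are not optimized. For a few well-separated sources, earlier bounds can be smaller than (12) by a polynomial factor. The optimal coefficient is supplied by (14).

## VI. Lower Bounds

### A. Arbitrary Estimators

The CRB does not constrain biased estimators at finite $L$. The following two-point bound does.

**Theorem 10.** *Assume A1–A3 and $\Phi>0$, and let $L\ge1$. There is a second instance $(\widetilde{\mathcal T},\widetilde\Sigma)$, with the same $N$, $K$ and $\sigma$ and with finite CRB, such that every estimator has matched error at least*
$$\frac1{80K}\min\{s,\Delta,1/N\}$$
*with probability at least $1/3$ under one of the two instances.*

*Proof.* See Appendix G. ∎

In this two-point sense, (12) is optimal within a factor $O(K^2N\sqrt n)$ at every instance with $s\le\min\{\Delta,1/N\}$.

### B. Unweighted Spatial Smoothing

Let $K=2m$, $N=4m+1$ and $\sigma=1$. Consider two groups of unit-power sources, each indexed by $j=0,\dots,m-1$:

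- independent sources at the frequencies $j/(4m)$;
- coherent sources at the frequencies $1/2+j/(2m)$.

Precisely, $\Sigma=\operatorname{diag}(I_m,\mathbf 1\mathbf 1^T)$. The separation exceeds $1/N$, and the classical smoothing condition $N\ge2K$ holds.

**Theorem 11.** *For this instance, under A1–A3:*

1. *If $L\ge2C_0N$, then RSS-ESPRIT has error at most $C_0N^8/\sqrt L$ with probability at least $1-2e^{-N}$.*
2. *Consider FOSS-ESPRIT or FBSS-ESPRIT with any $M$ that satisfies its consistency condition. For some $k$, the variable $\sqrt L(\hat f_k-f_k)$ converges in distribution, as $L\to\infty$, to a centered Gaussian with standard deviation at least $N^{-6}(4/3)^{K/4}$.*

*Proof.* See Appendix H. ∎

The dense independent group needs long subarrays, while the coherent group needs many subarrays. No single $M$ provides both. Consequently, any bound $c/\sqrt L$ that holds for an unweighted algorithm with probability $1/2$ for all large $L$ must have $c\ge\frac12N^{-6}(4/3)^{K/4}$ on this instance.

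## VII. Conclusion

Reweighted smoothing replaces the coefficient in Yang's bound by the CRB, under the same consistency condition and for sources of any coherence structure. The guarantee holds within a polynomial factor at all noise levels, and with the exact covariance beyond an explicit threshold. Unweighted smoothing cannot achieve this. The best powers of $N$ and $K$ in (12) and (13) remain open. So does the effect of rounding, since the weights can be ill-conditioned and we have not tested the iteration numerically.

## Appendix

### A. Proof of Lemma 4

By (8),
$$\frac{\hat b}{b_0}=\Big(1+i\pi\sum_kx_k\Big)\Big(1+\sum_k\frac{y_k}{z-\zeta_k}\Big)$$
for some $y_k$ with $|y_k|\le2\pi|x_k|$. The first factor is nonzero, so $\hat b$ has degree $K$. The subspace $\hat b^\perp$ therefore has a basis whose first $K$ rows form the identity. In that basis, the ESPRIT matrix is the companion matrix of $\hat b$ with conjugated coefficients. Its eigenvalues are the conjugates of the $\hat\zeta_k$.

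Replace $y$ by $\theta y$, with $0\le\theta\le1$. All roots stay in the union of the closed discs of radius $\|y\|_1$ about the $\zeta_k$. By continuity, each component of the union contains as many roots as centers. So some labeling has $|\hat\zeta_k-\zeta_k|\le2K\|y\|_1$. The wrap-around frequency error is at most $|\hat\zeta_k-\zeta_k|/2$, which proves part 1.

For part 2, put $\theta=\|x\|_1/\Delta\le1/8$. If $x_k=0$, then $\zeta_k$ is a root. Otherwise, consider $f=f_k+u$ with $|u|\le2|x_k|$. Then $|u|\le\min\{\Delta/4,\theta\}$. For $u\ne0$, the equation $\hat b(e^{-i2\pi f})=0$ is equivalent to
$$u=\varphi(u):=x_k\frac{\pi u\cot\pi u}{1-r(u)},\qquad r(u)=\sum_{j\ne k}x_j\pi\cot\pi(f-f_j).$$
We have $|r(u)|\le4\theta/3$ and $0\le1-\pi u\cot\pi u\le\pi^2u^2/2\le\theta$. Hence $|\varphi(u)-x_k|\le3\theta|x_k|$. So $\varphi$ maps $[-2|x_k|,2|x_k|]$ continuously into itself and has a fixed point. That point is nonzero and obeys the claimed bound. The $K$ roots found in this way are distinct, so there are no others. ∎

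### B. Proof of Theorem 5

In this proof, $|x|$ stands for $\|x\|_{\Phi_0}$ when $x\in\mathbb C^K$. Cauchy–Schwarz and Lemma 3 give

$$|x_k|\le(\Phi_0^{-1})_{kk}^{1/2}|x|,\qquad\|V[x]\|\le h|x|,\qquad\|b[x]\|\le h|x|\,\|b_0\|. \tag{16}$$

*Step 1: the ideal weight.* Let $H=2^{-1/2}[AG,\ J\overline{AG}]$ and $\mathcal E_1=2^{-1/2}[\mathcal E,\ J\overline{\mathcal E}]$. Then $\widehat\Gamma'=(H+\mathcal E_1)(H+\mathcal E_1)^H$ and $\|\mathcal E_1\|_{\rm F}\le\tau$. Since $J\overline A=AZ^{1-N}$, we have $H^HV_0=0$. Part 4 of Lemma 3 gives $\|H^HV[x]\|_{\rm F}=|x|$ for all complex $x$.

For $b=x_0b_0+b[x]$, define

$$\Psi(b)=(H+\mathcal E_1)^HB(b)T_\star^{-1/2}=H^HV[x]+\mathcal E_1^HV[x]+x_0\mathcal E_1^HV_0. \tag{17}$$

The middle term has Frobenius norm at most $\eta|x|$. Therefore

$$\|\Psi(b)\|_{\rm F}\ge(1-\eta)|x|-\tau|x_0|,\qquad\|\Psi(b_0)\|_{\rm F}\le\tau. \tag{18}$$

The matrix $Q_\star=\mathcal S_{T_\star^{-1}}(\widehat\Gamma')$ satisfies $b^HQ_\star b=\|\Psi(b)\|_{\rm F}^2$. This step has not used the smallness of $\eta$.

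*Step 2: convergence of the weights.* Assume that $Q_0$ is nonsingular, so that $Q_\star$ is too. Let $\nu_\ell^2$ and $\mu_\ell^2$ be the least and greatest eigenvalues of $T_\star^{-1/2}T_\ell T_\star^{-1/2}$, and put $\kappa_\ell=\mu_\ell/\nu_\ell$. Applying Lemma 2 $K$ times gives the lower bound in
$$(2/N)^K\|w\|\le\|B(b_0)w\|\le2^K\|w\|,$$
and the upper bound is the triangle inequality. Thus $\kappa_0\le N^K$.

Write a matrix $X\ge0$ as $\sum_jc_jc_j^H$, with $c_j=x_0^{(j)}b_0+b[x^{(j)}]$, and define
$$\alpha(X)^2=\sum_j|x_0^{(j)}|^2,\qquad\beta(X)^2=\sum_j|x^{(j)}|^2.$$
Each is the trace of $X$ against a fixed positive semidefinite matrix. So both are independent of the decomposition and increasing in $X$. For a unit vector $w$,
$$w^HT_\star^{-1/2}\operatorname{Toep}(X)T_\star^{-1/2}w=\sum_j\left\|x_0^{(j)}V_0w+V[x^{(j)}]w\right\|^2.$$
By Minkowski's inequality and (16), every eigenvalue $\lambda$ of $T_\star^{-1/2}\operatorname{Toep}(X)T_\star^{-1/2}$ satisfies

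$$\left|\sqrt\lambda-\alpha(X)\right|\le h\beta(X). \tag{19}$$

Let $\alpha_\star$ and $\beta_\star$ be the values at $X=Q_\star^{-1}$. Take the $c_j$ to be the $K+1$ columns of $Q_\star^{-1/2}$, so that $\|\Psi(c_j)\|_{\rm F}=1$. Then (18) gives
$$(1-\eta)\beta_\star\le\sqrt{K+1}+\tau\alpha_\star.$$
Also $Q_\star^{-1}\ge b_0b_0^H/(b_0^HQ_\star b_0)$, so $\tau\alpha_\star\ge1$. Hence
$$h\beta_\star\le\frac{\eta(1+\sqrt{K+1})}{1-\eta}\,\alpha_\star\le\theta\alpha_\star,\qquad\theta:=\tfrac52\sqrt K\eta\le\tfrac1{20}.$$

By (5), $\mathcal S_W(\widehat\Gamma')$ is increasing in $W$. Inverting twice gives
$$\nu_\ell^2Q_\star^{-1}\le Q_\ell^{-1}\le\mu_\ell^2Q_\star^{-1}.$$
The left inequality, the monotonicity of $\operatorname{Toep}$, and (19) at $Q_\star^{-1}$ give
$$\nu_{\ell+1}\ge\nu_\ell(1-\theta)\alpha_\star.$$
The right inequality and (19) at $Q_\ell^{-1}$ give
$$\mu_{\ell+1}-\nu_{\ell+1}\le2h\beta(Q_\ell^{-1})\le2\mu_\ell\theta\alpha_\star.$$
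Dividing, we obtain

$$\kappa_{\ell+1}\le1+\frac{2\theta}{1-\theta}\kappa_\ell\le1+\rho\kappa_\ell,\qquad\rho:=6\sqrt K\eta\le0.12. \tag{20}$$

This holds however large $\kappa_\ell$ is. Since $\rho^{\ell_*-1}N^K\le1$, the final value $\kappa=\kappa_{\ell_*}$ is at most $(1-\rho)^{-1}+\rho\le1+2.2\rho$. So $\kappa^2\le1+5\rho\le1.6$ and $\kappa\le1.3$.

After multiplying $Q$ by a positive scalar, we have

$$b^HQc=\operatorname{tr}\left(\Lambda\Psi(b)^H\Psi(c)\right),\qquad I\le\Lambda\le\kappa^2I,\qquad\kappa^2\le1+30\sqrt K\eta. \tag{21}$$

If $Q_0$ is singular, its least eigenspace equals $\ker Q_\star$. We may then replace $Q$ by $Q_\star$, and (21) holds with $\Lambda=I$ and $\kappa=1$.

*Step 3: the least eigenvector.* The least eigenvalue $\lambda$ of $Q$ is at most $\kappa^2\tau^2/\|b_0\|^2$. By (16) and (21), any corresponding eigenvector $\hat b=x_0b_0+b[x]$ satisfies
$$\|\Psi(\hat b)\|_{\rm F}\le\kappa\tau\frac{\|\hat b\|}{\|b_0\|}\le\kappa\tau|x_0|+\kappa\eta|x|.$$
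With (18), this gives $(1-2.3\eta)|x|\le2.3\tau|x_0|$, and so $|x|\le3\tau|x_0|$.

Thus $x_0$ is nonzero on every nonzero vector of the eigenspace, which must be one-dimensional. Normalize $x_0=1$. In the basis $(b_k)$, both the Gram matrix and the form $Q$ are real, by part 3 of Lemma 3. Hence $x$ is real.

*Step 4: linearization.* For real $y$, we have $b[y]^HQ\hat b=\lambda\,b[y]^H\hat b$. We make three estimates.

- The right side has modulus at most $\kappa^2\tau^2h|y|(1+3\eta)\le2\eta\tau|y|$.
- Replacing $\Lambda$ by $I$ changes the left side by at most
$$30\sqrt K\eta\cdot(1+\eta)|y|\cdot\kappa\tau(1+3\eta)\le43\sqrt K\eta\tau|y|.$$
- After this replacement, the left side is $b[y]^HQ_\star b_0+b[y]^HQ_\star b[x]$. The first term is $y^Tg$, by Lemma 3. By (17), the second differs from $y^T\Phi_0x$ by at most $(2\eta+\eta^2)|y||x|\le7\eta\tau|y|$.

Therefore $|y^T(\Phi_0x+g)|\le52\sqrt K\eta\tau|y|$. Taking $y=x+\Phi_0^{-1}g$ proves (9). ∎

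### C. Proof of Lemma 6

The bounds on $GG^H$ follow from (11) by congruence. Also by (11), $|\hat\lambda_j-\sigma^2|\le\delta\sigma^2$ for $j>K$.

Let $F=(\widehat R-\hat\lambda_{K+1}I)\widehat R^{-1/2}$. Since $AG=\Xi\widehat R^{1/2}$,
$$\mathcal E_0:=F-AG=\left(\sigma^2R^{-1}-\hat\lambda_{K+1}\widehat R^{-1}\right)\widehat R^{1/2}=\widehat R^{-1/2}\left(\sigma^2\widehat R^{1/2}R^{-1}\widehat R^{1/2}-\hat\lambda_{K+1}I\right).$$
Thus $\|\mathcal E_0\|\le2\delta\sigma/\sqrt{1-\delta}\le3\delta\sigma$.

Split $F=F_1+F_2$ according to the first $K$ and the remaining eigenvectors of $\widehat R$. Then $\|F_2\|\le3\delta\sigma$ and
$$\widehat\Gamma=F_1F_1^H=FF^H-F_2F_2^H.$$
The matrix $\mathcal E=F_1-AG$ has rank at most $2K$ and spectral norm at most $6\delta\sigma$. So $\|\mathcal E\|_{\rm F}\le\tau$.

Finally, $\Xi V_0=0$ and $\sigma^2R^{-1}V_0=V_0$. Hence
$$FF^HV_0=(AG+\mathcal E_0)\mathcal E_0^HV_0=\Xi\widehat RV_0+\mathcal E_0\mathcal E_0^HV_0.$$
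It follows that $(\widehat\Gamma-\Xi\widehat R)V_0$ has spectral norm at most $18\delta^2\sigma^2$. Its rank is at most $2K$, so its nuclear norm is at most $36K\delta^2\sigma^2\le\tau^2$. ∎

### D. Proof of Theorem 7

Apply (10) to $R^{-1/2}Y$. With probability at least $1-2e^{-t}$, (11) holds with $\delta=C\sqrt{n/L}$. This is at most $1/2$ if $C_0$ is large. On this event, Lemma 6 gives $(1-\delta)\Phi\le\Phi_0\le(1+\delta)\Phi$, and therefore

$$\tau(\Phi_0^{-1})_{kk}^{1/2}\le C\sqrt{Kn}\,s_k,\qquad\sqrt K\eta\le CKN\sqrt n\,s. \tag{22}$$

If $\sqrt K\eta>1/50$, the right side of (12) exceeds $1/2$ for large $C_0$, and (12) is trivial. Otherwise, Theorem 5 and (22) give $|x_k|\le C\sqrt{Kn}\,s_k$. Lemma 4 then gives $\mathrm{md}(\widehat{\mathcal T},\mathcal T)\le CK^{3/2}\sqrt n\,s$, which implies (12).

We next construct $\xi$ on the whole probability space. Put $g_k^\circ=\operatorname{Re}\operatorname{tr}(V_k^H\Xi\widehat RV_0)$. For real $y$,
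$$y^Tg^\circ=\frac1L\operatorname{Re}\operatorname{tr}\left(V[y]^H(\Xi Y)(V_0^HY)^H\right).$$
The matrix $V_0^HY$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. It is independent of $\Xi Y$, because $\Xi RV_0=0$. Since $AGG^HA^H=\Xi\widehat R\Xi$, the matrix $\Phi_0$ is a function of $\Xi Y$. It is almost surely positive definite, because $\widehat R$ is.

By Lemma 3, the conditional law of $g^\circ$ given $\Xi Y$ is $\mathcal N(0,\frac{\sigma^2}{2L}\Phi_0)$. Define
$$\Theta=\Phi^{-1/2}\Phi_0\Phi^{-1/2},\qquad\gamma=\Theta^{-1/2}\Phi^{-1/2}g^\circ,\qquad\xi=-\Phi^{-1/2}\gamma.$$
Then $\gamma\sim\mathcal N(0,\frac{\sigma^2}{2L}I)$ and $\xi\sim\mathcal N(0,\mathrm{CRB})$.

Return to the event (11) and assume (13). For large $C_0$, we have $\sqrt K\eta\le1/50$ and $\|x\|_1\le\Delta/8$. Lemma 6 and (16) give
$$|y^T(g-g^\circ)|\le\|V[y]\|\tau^2\le\eta\tau\|y\|_{\Phi_0}.$$
Combining this with (9),

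$$\|x+\Phi_0^{-1}g^\circ\|_{\Phi_0}\le53\sqrt K\eta\tau,\qquad\|\gamma\|=\|\Phi_0^{-1}g^\circ\|_{\Phi_0}\le5\tau. \tag{23}$$

Moreover, $\Phi_0^{-1}g^\circ+\xi=\Phi^{-1/2}(\Theta^{-1/2}-I)\gamma$ and $\|\Theta^{-1/2}-I\|\le\delta$. Hence
$$|x_k-\xi_k|\le C\sqrt{Kn}\,s_k\left(\sqrt K\eta+\delta\right)\le Cn\left(K^{3/2}Ns+\sqrt{K/L}\right)s_k.$$
Part 2 of Lemma 4 gives $|\hat f_k-f_k-x_k|\le CKn\,s\,s_k/\Delta$. Adding the two bounds proves (14). ∎

### E. Proof of Theorem 8

*Part 1.* By (10), with probability at least $1-2e^{-t}$ we have $\|E\|/\sqrt L\le\omega:=C\sigma\sqrt{n/L}$. Weyl's inequality then gives $\hat\lambda_{K+1}\le\omega^2$.

In the singular value decomposition of $Y/\sqrt L$, replace $\hat\lambda_j^{1/2}$ by $(\hat\lambda_j-\hat\lambda_{K+1})/\hat\lambda_j^{1/2}$ for $j\le K$, and by zero for $j>K$. The resulting matrix $F_1$ satisfies $F_1F_1^H=\widehat\Gamma$ and $\|F_1-Y/\sqrt L\|\le\omega$.

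Take $G=S/\sqrt L$. Then $\mathcal E=F_1-AG$ has rank at most $2K$ and norm at most $2\omega$. So the factorization in Theorem 5 holds with $\tau=3\sqrt K\omega$ and $\Phi_0=\mathcal I(\widehat\Sigma)$, and (22) follows.

Also $\|\widehat\Gamma-\widehat R\|\le2\omega^2$ and $\widehat RV_0=(ASE^H+EE^H)V_0/L$. Thus $(\widehat\Gamma-ASE^H/L)V_0$ has norm at most $3\omega^2$ and rank at most $2K$. Its nuclear norm is at most $\tau^2$.

Hence, when $\sqrt K\eta\le1/50$, the first bound in (23) holds with $g_k^\circ=\frac1L\operatorname{Re}\operatorname{tr}(V_k^HASE^HV_0)$. The vector $\xi=-\Phi_0^{-1}g^\circ$ has law $\mathcal N(0,\frac{\sigma^2}{2L}\Phi_0^{-1})$. Both conclusions follow from (22), (23) and Lemma 4 as in Appendix D, with no term in $\delta$.

*Part 2.* Put $R=A\widehat\Sigma A^H+\sigma^2I$. Choose an $L\times K$ isometry $O$ with $S=SOO^H$. Since $\|R^{-1/2}AS\|\le\sqrt L$,
$$\|R^{-1/2}(\widehat R-R)R^{-1/2}\|\le\frac{2\|EO\|}{\sigma\sqrt L}+\left\|\frac{EE^H}{L\sigma^2}-I\right\|.$$
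Two applications of (10) give (11), with $\delta=C\sqrt{n/L}$ and probability at least $1-4e^{-t}$. The proof of (12) used only (11). ∎

### F. Proof of Proposition 9

For real $x$, put $\psi(x)=x^T\mathcal I(\Sigma)x=\operatorname{tr}(V[x]^HR_sV[x])$. We have $A\Omega A^H=R_sR^{-1}R_s\le R_s$, so (i) implies (ii).

Assume (ii), and let $c$ satisfy $|x_k|\le c\sqrt{\psi(x)}$ for all $k$ and all real $x$. Cauchy–Schwarz, applied to $R^{-1/2}R_sV[x]$ and $R^{1/2}V[x]$, gives
$$\psi(x)^2\le(x^T\Phi x)\left(\psi(x)+\sigma^2\|V[x]\|_{\rm F}^2\right).$$
By Lemma 3, $\|V[x]\|_{\rm F}\le\pi KN^{3/2}c\sqrt{\psi(x)}$. So $\psi(x)\le(1+\pi KN^{3/2}c\sigma)^2\,x^T\Phi x$, which proves (i). Since $(\Phi^{-1})_{kk}=\sup_xx_k^2/(x^T\Phi x)$, we also get

$$s_k\le\frac{c\sigma\left(1+\pi KN^{3/2}c\sigma\right)}{\sqrt{2L}}. \tag{24}$$

Under (ii), Lemma 3 shows that $\mathcal S_{T_\star^{-1}}(R_s')$ is positive definite on the span of $b_1,\dots,b_K$. Its kernel does not depend on the weight. Hence $A_{K+1}\Sigma'_{\rm SS}A_{K+1}^H$ has rank $K$, and (iii) holds with $M=K+1$.

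It remains to derive (ii) and (15) from (iii). Lemma 3 gives $\psi(x)=\|(\Sigma')^{1/2}\operatorname{diag}(x)D^HV_0\|_{\rm F}^2$. Therefore

$$\psi(x)\,\|g\|^2\ge\left\|(\Sigma')^{1/2}\operatorname{diag}(x)D^Hg\right\|^2\qquad\text{for all }g\in\ker A^H. \tag{25}$$

Fix $k$. The polynomial $u=A_M(A_M^HA_M)^{-1}e_k$ satisfies $u(\zeta_j)=\delta_{jk}$ and $\|u\|\le1/\sigma_K(A_M)$. If $\deg u=M-1$, then $u/\prod_{j\ne k}(z-\zeta_j)$ has a root $w\ne\zeta_k$, and we replace $u$ by $(\zeta_k-w)u/(z-w)$. In either case, by Lemma 2, we obtain a polynomial $u$ with the same values at the $\zeta_j$, with $\deg u\le M-2$ and $\|u\|\le M/\sigma_K(A_M)$.

Let $q=(z-\zeta_k)u$. Apply (25) to $g=z^pq$ for $0\le p\le N-M$, and average over $p$. Since $D^H(z^pq)=Z^{-p}D^Hq$ and $|d_k^Hq|=2\pi$, (3) gives
$$\psi(x)\,\frac{4M^2}{\sigma_K^2(A_M)}\ge4\pi^2\lambda_K(\Sigma'_{\rm SS})\,x_k^2.$$
This proves (ii), with $c\sigma=M\varrho/\pi$. Now (24) gives (15). ∎

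### G. Proof of Theorem 10

We use Le Cam's two-point method [22, Chapter 2]. Choose $k$ with $s_k$ largest, and put
$$r=\frac1{20}\min\left\{s_k,\frac\Delta K,\frac1{KN}\right\},\qquad x=\frac r{s_k^2}\,\mathrm{CRB}\,e_k.$$
Then $x_k=r$, $|x_j|\le r$ for all $j$, and $x^T\Phi x=\sigma^2r^2/(2Ls_k^2)$. Also $\|x\|_1\le\Delta/20$ and $\|V[x]\|\le1/2$.

By Lemma 4, the roots of $b_0+b[x]$ define $K$ distinct frequencies $\widetilde{\mathcal T}$ with $\mathrm{md}(\widetilde{\mathcal T},\mathcal T)\ge r/2$. Let $\widetilde A$ be their Vandermonde matrix. Let $\widetilde\Pi$ project orthogonally onto $\ker\widetilde A^H$, which is the range of $V_0+V[x]$. Define $\widetilde\Sigma\ge0$ by
$$\widetilde A\widetilde\Sigma\widetilde A^H=\widetilde R_s:=(I-\widetilde\Pi)R_s(I-\widetilde\Pi).$$

Put $H_0=R_sR^{-1/2}$ and $u=\sqrt{2/L}\,r/s_k$. The least singular value of $V_0+V[x]$ is at least $1/2$, so
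$$\|\widetilde\Pi H_0\|_{\rm F}\le2\|V[x]^HH_0\|_{\rm F}=2\sqrt{x^T\Phi x}=\sigma u.$$

To see that the new CRB is finite, apply Step 1 of Appendix B with $AG=H_0$, $\mathcal E=-\widetilde\Pi H_0$ and $\tau=\sigma u$. Here $\Phi_0=\Phi$ and $\eta\le2\pi KNr<1$. By (18), the forward-backward smoothing of $(I-\widetilde\Pi)H_0H_0^H(I-\widetilde\Pi)$ has rank at least $K$. The same holds for $\widetilde R_s$, since $H_0H_0^H\le R_s$. Proposition 9 now applies.

We have $\widetilde R_s-R_s=-\widetilde\Pi R_s-R_s\widetilde\Pi+\widetilde\Pi R_s\widetilde\Pi$ and $R_s=H_0H_0^H+\sigma^2H_0R^{-1/2}$. Thus $W=R^{-1/2}(\widetilde R_s-R_s)R^{-1/2}$ satisfies
$$\|W\|_{\rm F}\le3u+u^2\le4u<\tfrac12.$$
The Kullback–Leibler divergence between the two laws of $Y$ is
$$L\left(\operatorname{tr}W-\log\det(I+W)\right)\le L\|W\|_{\rm F}^2\le0.08.$$
By Pinsker's inequality, their total variation distance is at most $0.2$. No estimate is at distance less than $r/4$ from both frequency sets. So the two probabilities of an error of at least $r/4$ sum to at least $0.8$. Since $s_k\ge s/K$, the theorem follows. ∎

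### H. Proof of Theorem 11

Here $Z^{N-1}=I$ and $\Sigma$ is real. So $\Sigma'=\Sigma$ and $\Sigma'_{\rm SS}=\Sigma_{\rm SS}$.

*Part 1.* We show that $c=N$ is admissible in (24). For $k$ in the independent group, (25) with $g=z^{4m}-1$ gives $|x_k|\le\sqrt{\psi(x)}$.

For $k$ in the coherent group, let $w_j=\zeta_je^{-i2\pi/(4m)}$ and take
$$g=(z^{4m}-1)\,r(z),\qquad r(z)=\prod_{j\text{ coherent},\ j\ne k}\frac{z-\zeta_j}{z-w_j}.$$
The $w_j$ are distinct $4m$th roots of unity, and none corresponds to a source. Thus $g$ is a polynomial in $\ker A^H$, with a double zero at every coherent $\zeta_j$ other than $\zeta_k$.

The number $\log|r(z)|$ is a sum of increments of $\phi\mapsto\log|z-e^{i\phi}|$ over disjoint, equally oriented arcs. This function has one increasing and one decreasing stretch. So $|\log|r(z)||$ is at most its oscillation on the union of the arcs. We use this twice.

- On $|z|=1+1/N$, it gives $|r(z)|\le2N+1$. There $|z^{4m}-1|\le4$, so the maximum principle gives $\|g\|\le12N$.
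- At $z=\zeta_k$, the distances to the arcs lie in $[1/m,2]$. So $|r(\zeta_k)|\ge1/(2m)$ and $|d_k^Hg|\ge4\pi$.

Now (25) gives $|x_k|\le N\sqrt{\psi(x)}$. By (24) and $K\le N/2$, we get $s\le N^{11/2}/\sqrt L$. Apply (12) with $t=N$.

*Part 2.* Fix an admissible $M$ and let $P=N-M+1$. In this part, $a_k$ and $d_k$ denote the first $M$ entries of $a(f_k)$ and of its derivative, and $\Pi_M^\perp$ projects onto $\ker A_M^H$. Put
$$R_M=A_M\Sigma_{\rm SS}A_M^H,\qquad u=\Pi_M^\perp d_k,\qquad v=R_M^\dagger a_k.$$

We first derive the classical first-order formula for ESPRIT; compare [15]. Perturb the smoothed covariance by a small Hermitian matrix $X$. Its dominant subspace then has a basis $\widehat A=A_M+\Pi_M^\perp XR_M^\dagger A_M+O(\|X\|^2)$. The ESPRIT matrix is similar to
$$Z+(I_\uparrow\widehat A)^\dagger\left(I_\downarrow\widehat A-I_\uparrow\widehat AZ\right).$$
The $z_k$ are distinct, so $\hat f_k$ is smooth near $X=0$. Its differential is $X\mapsto\operatorname{Re}(q^HXv)$, where
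$$q^H=\frac1{2\pi iz_k}e_k^TA_{M-1}^\dagger(I_\downarrow-z_kI_\uparrow),\qquad q^HA_M=0,\qquad q^Hu=q^Hd_k=1.$$

As a function of $\widehat R$, the estimate $\hat f_k$ has differential $\operatorname{tr}(H\,\cdot)$ at $R$, for some Hermitian $H$. By the central limit theorem and the delta method, its limiting variance is $\operatorname{tr}(HRHR)$. This is at least $\|H\|_{\rm F}^2$, since $R\ge I$.

Take $X=uv^H+vu^H$. Then $\|X\|_{\rm F}=\sqrt2\|u\|\|v\|$ and $q^HXv=\|v\|^2$. Since $J\overline u=z_k^{1-M}u$ and $J\overline v=z_k^{1-M}v$, forward-backward averaging leaves $X$ unchanged.

We lift $X$ to a Hermitian $N\times N$ matrix $X_N$ whose smoothing is $X$. For each diagonal $(\delta_j)$ of $X$, define the corresponding diagonal $(\chi_j)$ of $X_N$ by
$$\chi_1=\dots=\chi_{P-1}=0,\qquad\chi_P=P\delta_1,\qquad\chi_{j+P}=\chi_j+P(\delta_{j+1}-\delta_j).$$
Then $|\chi_j|\le2P\|\delta\|_1$, so $\|X_N\|_{\rm F}\le2N^2\|X\|_{\rm F}$. For both algorithms $\operatorname{tr}(HX_N)=\|v\|^2$, and therefore

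$$\|H\|_{\rm F}\ge\frac{\|v\|}{3N^2\|u\|}. \tag{26}$$

The polynomial $p=u/(z-\zeta_k)$ has $\|p\|\le N\|u\|/2$ and $A_M^Hp=\dot u(\zeta_k)e_k$, where $2\pi|\dot u(\zeta_k)|=\|u\|^2$. Also $a_k^Hv=(\Sigma_{\rm SS}^{-1})_{kk}$. By Cauchy–Schwarz, every $y\in\mathbb C^K$ with $y_k\ne0$ satisfies

$$\|u\|\le\frac{\pi N\|A_My\|}{|y_k|},\qquad\|v\|\ge\frac{|y_k|^2}{\sqrt N\,y^H\Sigma_{\rm SS}y}. \tag{27}$$

The choice $y=e_k$ gives $\|u\|\le\pi N^{3/2}$ and $\|v\|\ge N^{-1/2}$ for every $k$.

We improve one of these bounds with a binomial test vector, in the spirit of the ill-conditioning argument of [23]. Let $y$ be supported on one group, with $y_j=(-1)^j\binom{m-1}je^{ij\phi}$. Choose $k$ with $|y_k|\ge2^{m-1}/m$, and put $\omega=(\sqrt3/2)^{m-1}$. Note that
$$\Big|\sum_jy_je^{ij\theta}\Big|=\left|1-e^{i(\theta+\phi)}\right|^{m-1}\le3^{(m-1)/2}\qquad\text{if }|\theta+\phi|\le2\pi/3.$$
Since $(M-1)+(P-1)=4m$, one of two cases holds.

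- Suppose that $M-1\le8m/3$, and use the independent group. The angles $2\pi l/(4m)$, $0\le l<M$, lie in an interval of length $4\pi/3$. A suitable $\phi$ gives $\|A_My\|\le\sqrt N\,3^{(m-1)/2}$. So $\|u\|\le\pi N^{3/2}m\omega$.
- Suppose that $P-1\le4m/3$, and use the coherent group. Then $y^H\Sigma_{\rm SS}y=\frac1P\sum_{l=0}^{P-1}|\sum_jy_je^{-i2\pi jl/(2m)}|^2$. These angles also lie in an interval of length $4\pi/3$. A suitable $\phi$ gives $y^H\Sigma_{\rm SS}y\le3^{m-1}$. So $\|v\|\ge N^{-1/2}m^{-2}\omega^{-2}$.

In both cases $\|v\|/\|u\|\ge1/(\pi N^2m^2\omega)$. By (26) and $m\le N/4$,
$$\|H\|_{\rm F}\ge\frac{16}{3\pi N^6\omega}\ge N^{-6}(4/3)^{K/4}.\qquad\blacksquare$$

## References

[1] Z. Yang, "Nonasymptotic performance analysis of ESPRIT and spatial-smoothing ESPRIT," *IEEE Trans. Inf. Theory*, 2023.

[2] R. Roy and T. Kailath, "ESPRIT—Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

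[3] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.

[4] S. U. Pillai and B. H. Kwon, "Forward/backward spatial smoothing techniques for coherent signal identification," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[5] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," *IEEE Trans. Signal Process.*, 2022.

[6] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633, 2026.

[7] W. Li, W. Liao, and A. Fannjiang, "Super-resolution limit of the ESPRIT algorithm," *IEEE Trans. Inf. Theory*, 2020.

[8] Z. Ding, E. N. Epperly, L. Lin, and R. Zhang, "The ESPRIT algorithm under high noise: Optimal error scaling and noisy super-resolution," in *Proc. FOCS*, 2024.

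[9] R. A. Horn, S. Luo, H. Xu, and Z. Yang, "Positivity of a Hadamard product," arXiv:2604.19602, 2026.

[10] P. Stoica and K. C. Sharman, "Maximum likelihood methods for direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[11] M. Viberg and B. Ottersten, "Sensor array processing based on subspace fitting," *IEEE Trans. Signal Process.*, 1991.

[12] P. Stoica and M. Jansson, "On forward–backward MODE for array signal processing," *Digital Signal Process.*, 1997.

[13] Y. Bresler and A. Macovski, "Exact maximum likelihood parameter estimation of superimposed exponential signals in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, 1986.

[14] W. Du and R. L. Kirlin, "Improved spatial smoothing techniques for DOA estimation of coherent signals," *IEEE Trans. Signal Process.*, 1991.

[15] B. D. Rao and K. V. S. Hari, "Weighted subspace methods and spatial smoothing: Analysis and comparison," *IEEE Trans. Signal Process.*, 1993.

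[16] C. Kümmerle and C. Mayrink Verdun, "Denoising and completion of structured low-rank matrices via iteratively reweighted least squares," arXiv:1811.07472, 2018.

[17] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, 2004.

[18] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, 1957.

[19] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[20] P. Stoica, B. Ottersten, M. Viberg, and R. L. Moses, "Maximum likelihood array processing for stochastic coherent sources," *IEEE Trans. Signal Process.*, 1996.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.
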